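# On learning supports from a mixture of responses by least squares

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the recovery of the supports of $\ell$ unknown $k$-sparse vectors from signs of linear measurements. Every measurement is taken on a randomly selected vector, and an adversary flips a fraction of the signs. Polyanskii (2021) proved that non-adaptive queries solve this problem with no assumption on the supports. We give a short proof of that theorem, using independent sparse Gaussian queries and a least-squares decoder. The proof needs no repeated queries and no combinatorial designs. It covers the whole original noise range and lowers the query complexity.

## 1 Introduction

In 1-bit compressed sensing, a sparse vector is observed through the signs of its inner products with query vectors. Gandikota, Mazumdar and Pal [3] introduced a mixture version, in which each query is answered by a random member of a hidden family. They recovered all supports provided that each support has a private coordinate, that is, one lying in no other support. Under the same condition, Li and Mazumdar [6] recently obtained schemes with sublinear decoding time.

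The condition was removed by Polyanskii [7], who allowed adversarial noise, and in parallel by Gandikota, Mazumdar and Pal [4], who allowed random noise. These are the only assumption-free proofs we know, and they follow the same plan:

1. Construct a cover-free family of subsets of coordinates.
2. Repeat queries until the number of supports meeting each subset is known.
3. Show that these numbers determine the supports.

In [7], the adversary is handled by a further layer of robust cover-free and robust resolvable matrices, obtained by random coding with expurgation.

### 1.1 Our contribution and technique

We reprove the main result of [7], its Theorem 1, without learning any of the intersection numbers. The proof consists of three observations.

1. The mean of a single response to a sparse Gaussian query is the fraction of supports that the query misses.
2. This fraction is a sparse polynomial in the zero pattern of the query. Hence two different families of supports often give different means.
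3. A wrong family therefore has a larger squared error than the true one. One flip changes the gap by at most 4, so robustness takes one extra line.

The only outside tool in this argument is Hoeffding's lemma [5].

Several ingredients are known. Counting the supports that meet a query is the starting point of [3, 4, 7], and an exponent of order $\log\ell$ already appears in [4]. Lemma 2 combines two classical arguments, both given in full below. One fixes the variables outside a top-degree monomial, as in the distance bound for Reed–Muller codes; Bshouty and Mazzawi [1] used it to learn hypergraphs. The other shows that a sparse polynomial is non-zero at a Boolean point with few zeros [2, 8]. Lemma 3 is the usual analysis of least squares over a finite class. Our contribution is to show that these pieces replace the three-step plan above.

### 1.2 Outline

Sec. 2 fixes the model, and Sec. 3 states the results and relates them to [7]. Sec. 4 contains the complete proof of Theorem 1, and Sec. 5 concludes. The supplementary material proves a sharper query count, which is displayed in [7] but does not follow from the argument given there.

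## 2 Problem statement

We write $[n]=\{1,\dots,n\}$, $\log$ for the binary logarithm, and
$$D(a\|b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}.$$
We let $\operatorname{sign}(a)$ be $1$ for $a\ge0$ and $-1$ for $a<0$.

Fix a family $\mathcal B=\{\boldsymbol\beta^{(1)},\dots,\boldsymbol\beta^{(\ell)}\}$ of unit vectors in $\mathbb R^n$, each with at most $k$ non-zero entries. The learner chooses all queries $\boldsymbol x^{(1)},\dots,\boldsymbol x^{(q)}\in\mathbb R^n$ in advance and, as in [7], may choose them at random. The *clean response* to the $i$-th query is
$$y_i^*=\operatorname{sign}\langle\boldsymbol x^{(i)},\boldsymbol\beta\rangle,$$
where $\boldsymbol\beta$ is drawn uniformly from $\mathcal B$, independently for each query. The learner sees $y_1,\dots,y_q\in\{-1,1\}$, with $y_i\neq y_i^*$ for at most $\tau q$ indices. The adversary may pick these indices knowing $\mathcal B$, the queries and the clean responses.

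**Problem 1** ($\tau$-robust support recovery). *With probability $1-\mathcal O(1/n)$, output the multiset $\mathcal S=\{\operatorname{supp}(\boldsymbol\beta^{(1)}),\dots,\operatorname{supp}(\boldsymbol\beta^{(\ell)})\}$.*

## 3 Our results

Throughout, let
$$c:=\min(k,\ell),\qquad r:=\min(k,\lfloor\log (2\ell)\rfloor)\le c,\qquad p':=\Big(\frac c{2k\ell}\Big)^{c}\Big(1-\frac c{2k\ell}\Big)^{2k\ell-c}.$$

**Theorem 1** (Robust support recovery). *Let $0<p\le1/2$ and*
$$\rho:=\frac{p^r(1-p)^{k-r}}{9\ell^2}.$$
*For every $\tau\in[0,\rho)$, Algorithm 1 below finds $\mathcal S$ with probability at least $1-1/n$ from*
$$q=\Big\lceil\frac{(k\ell+1)\ln n}{\rho-\tau}\Big\rceil$$
*non-adaptive queries. In particular, for every $\tau\in[0,\frac{p'}{32\ell})$, the choice $p=c/(2k)$ gives*
$$q\le\Big\lceil\frac{8\ell(k\ell+1)\ln n}{p'}\Big\rceil=\mathcal O\big(k\ell^2\max(2e\ell,2ek)^{\min(\ell,k)}\log n\big).\tag{1}$$

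**Remark 1** (Relation to [7]). Theorem 1 of [7] covers the range $\tau<p'/(32\ell)$ and displays the count $M(1+o(1))$, where
$$M:=\frac{(2k\ell-1)\log n}{D(32\tau\ell\,\|\,p')}.$$
The denominator is written $w(16\tau\ell,\ell,k)$ there. In the proof [7, Sec. 4.5], this count is the number of rows of a matrix, and each row is queried many times. The number of queries is $\mathcal O(\ell^2M\log(nM))$, and the noiseless estimate stated in that theorem includes these repetitions.

Since $D(32\tau\ell\|p')\le-\log(1-p')\le2p'$, the bound (1) is $\mathcal O(\ell M)$. Thus, for all $k,\ell,\tau$, Theorem 1 implies the bounds proved in [7] and improves them by a factor of order at least $\ell\log n$.

The displayed count is in fact valid even when read literally, as the total number of queries. We prove this addition in the supplementary material.

**Theorem 2** (The count without repetitions). *Fix $k,\ell\ge1$ and $\tau\in[0,\frac{p'}{32\ell})$, and let $n\to\infty$. Then Problem 1 can be solved with at most $M+2$ non-adaptive queries.*

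| Result | Query complexity | Assumption |
|---|---|---|
| [3] | $\mathcal O(\ell^6k^3\log^2n)$ | private coordinates |
| [6] | $\mathcal O(\ell^5k^3\log^3n)$ | private coordinates |
| [4] | $\mathcal O(\ell^3(\ell k)^{\log\ell+2}\log^2n)$ | none |
| [7] | $\mathcal O(k\ell^3\max(2e\ell,2ek)^{c}\log^2n)$ | none |
| Theorem 1, $p=c/(2k)$ | $\mathcal O(k\ell^2\max(2e\ell,2ek)^{c}\log n)$ | none |
| Theorem 1, $p=r/(2k)$ | $\mathcal O(\ell^3k^{\log\ell+2}\log n)$ | none |

Table 1: Non-adaptive support recovery for $\tau=0$ and failure probability $\mathcal O(1/n)$. The last row uses $(1-p)^k\ge4^{-pk}=2^{-r}$ and $(4/r)^r<5$.

## 4 Robust support recovery

A *candidate* is a multiset of $\ell$ non-empty subsets of $[n]$, each of size at most $k$. Every such subset is the set of entries of a $k$-tuple, so there are at most $n^{k\ell}$ candidates, and $\mathcal S$ is one of them. For a candidate $\mathcal T$ and a set $Q\subseteq[n]$, put
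$$f_{\mathcal T}(Q):=\frac1\ell\sum_{T\in\mathcal T}\mathbb 1\{T\cap Q=\emptyset\}.$$

---

**Algorithm 1:** Least-squares support recovery

1. Independently for each $i\in[q]$, form $Q_i\subseteq[n]$ by including each coordinate independently with probability $p$. Let $\boldsymbol x^{(i)}$ have independent $\mathcal N(0,1)$ entries on $Q_i$ and zeros elsewhere.
2. Ask each query once.
3. Output a candidate $\mathcal T$ minimizing $L(\mathcal T):=\sum_{i=1}^q\big(y_i-f_{\mathcal T}(Q_i)\big)^2$.

---

### 4.1 The mean of a response

**Lemma 1.** $\mathbf E[y_i^*\mid Q_i]=f_{\mathcal S}(Q_i)$.

*Proof.* If the support of the selected vector misses $Q_i$, the inner product is $0$ and $y_i^*=1$. Otherwise the inner product is a centered Gaussian with positive variance, so its sign has mean $0$. $\square$

### 4.2 Separating two candidates

Let $Q$ be distributed as $Q_1$, and put $\pi(\mathcal T):=\Pr\{f_{\mathcal T}(Q)\ne f_{\mathcal S}(Q)\}$.

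**Lemma 2.** *Every candidate $\mathcal T\neq\mathcal S$ satisfies $\pi(\mathcal T)\ge p^r(1-p)^{k-r}$.*

*Proof.* Put $z_j=\mathbb 1\{j\notin Q\}$ and $z^A=\prod_{j\in A}z_j$. Then
$$\ell\big(f_{\mathcal S}(Q)-f_{\mathcal T}(Q)\big)=\sum_{S\in\mathcal S}z^S-\sum_{T\in\mathcal T}z^T$$
is a non-zero multilinear polynomial of degree at most $k$ with at most $2\ell$ monomials. Recall that a multilinear polynomial is determined by its values at Boolean points.

Take a monomial $z^A$ of top degree and condition on the variables outside $A$. The coefficient of $z^A$ is unchanged, so the polynomial is non-zero at some point of $\{0,1\}^A$. Choose such a point whose set of zero coordinates $B\subseteq A$ is minimal.

Now set the variables in $A\setminus B$ to $1$. By minimality, what remains vanishes on $\{0,1\}^B$ except at the origin. It is therefore a non-zero multiple of $\prod_{j\in B}(1-z_j)$, which has $2^{|B|}$ monomials. Substituting constants cannot increase the number of monomials, so $2^{|B|}\le2\ell$, and hence $|B|\le r$. As $p\le1/2$, the chosen point has conditional probability
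$$p^{|B|}(1-p)^{|A|-|B|}\ge p^r(1-p)^{k-r}.\qquad\square$$

### 4.3 Comparing squared errors

Hoeffding's lemma [5] states that $\mathbf E\,e^{\lambda(Y-\mathbf EY)}\le e^{\lambda^2/2}$ for every real $\lambda$ and every random variable $Y$ with values in $[-1,1]$.

**Lemma 3.** *For every candidate $\mathcal T$ and every adversary,*
$$\Pr\{L(\mathcal T)\le L(\mathcal S)\}\le\exp\Big(-q\Big(\frac{\pi(\mathcal T)}{9\ell^2}-\tau\Big)\Big).$$

*Proof.* Put $d_i=f_{\mathcal S}(Q_i)-f_{\mathcal T}(Q_i)\in[-1,1]$. With clean responses, $L(\mathcal T)-L(\mathcal S)$ is the sum of the i.i.d. variables
$$Z_i=d_i^2+2d_i\big(y_i^*-f_{\mathcal S}(Q_i)\big).$$
A flip changes one term by at most $4$. Hence $L(\mathcal T)\le L(\mathcal S)$ forces $\sum_iZ_i\le4\tau q$. By Lemma 1 and Hoeffding's lemma with $\lambda=-d_i/2$,
$$\mathbf E\big[e^{-Z_i/4}\mid Q_i\big]\le e^{-d_i^2/4+d_i^2/8}\le\frac1{1+d_i^2/8}\le1-\frac{d_i^2}9.$$
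Since $\ell d_i$ is an integer, $\mathbf E\,d_i^2\ge\pi(\mathcal T)/\ell^2$. Markov's inequality now gives
$$\Pr\Big\{\sum_iZ_i\le4\tau q\Big\}\le e^{\tau q}\Big(1-\frac{\pi(\mathcal T)}{9\ell^2}\Big)^q,$$
which implies the claim. $\square$

### 4.4 Proof of Theorem 1

By Lemmas 2 and 3 and a union bound over the wrong candidates, Algorithm 1 fails with probability at most
$$n^{k\ell}e^{-q(\rho-\tau)}\le1/n.$$

It remains to evaluate $\rho$ at $p=c/(2k)$. For $\nu>c$, the function
$$\varphi(\nu):=(1-c/\nu)^{\nu-c}=\Big(1+\frac c{\nu-c}\Big)^{-(\nu-c)}$$
decreases to $e^{-c}$, and $p'=(p/\ell)^c\varphi(2k\ell)$. Since $r\le c$ and $p\le1/2$,
$$9\ell^2\rho\ \ge\ p^c(1-p)^{k-c}=p^c\,\varphi(2k)\,(1-p)^{-k}\ \ge\ e^{c/2}\ell^c\,p'.\tag{2}$$
Thus $\rho\ge p'/(6\ell)$, and $\rho-\tau\ge p'/(8\ell)$ whenever $\tau<p'/(32\ell)$. Finally, $1/p'\le(2ek\ell/c)^c=\max(2e\ell,2ek)^c$. This proves (1). $\square$

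## 5 Conclusion

The supports of an arbitrary mixture of sparse vectors can be recovered, under adversarial noise, by one least-squares fit to independent random queries. Like the decoder of [7], ours searches through all candidates. We leave open whether the same number of queries allows a decoder as fast as those obtained in [6] under the private-coordinate assumption.

## A Supplementary Material

This part proves Theorem 2. It is not needed for Theorem 1 or for the support recovery bounds proved in [7]. For $k,\ell\ge2$ we only check constants for Algorithm 1. The degenerate cases $\ell=1$ and $k=1$ use modified queries.

### A.1 A sufficient condition

Put
$$\tau_0=\frac{p'}{32\ell},\qquad \tau=t\tau_0,\qquad\kappa=\frac{-\ln(1-p')}{2k\ell-1}.$$
The function $t\mapsto D(tp'\|p')$ is convex and vanishes at $t=1$. It is therefore at most $(1-t)D(0\|p')$, which gives $M(1-t)\kappa\ge\ln n$.

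Call a coordinate of a candidate *new* if it lies in no true support. For fixed $k$ and $\ell$, there are $\mathcal O(n^s)$ candidates with $s$ new coordinates, where $0\le s\le k\ell$. Say that a wrong candidate *wins* if the decoder ranks it at least as high as the truth. With $q=\lceil M\rceil$, the failure probability is $\mathcal O(1/n)$ as soon as every wrong candidate with $s$ new coordinates satisfies
$$\Pr\{\text{it wins}\}\le e^{-q(1-t)(s+1)\kappa},\tag{3}$$
because the right-hand side is at most $n^{-s-1}$.

### A.2 Proof of Theorem 2 for $k,\ell\ge2$

Run Algorithm 1 with $p=c/(2k)$. Since $\pi(\mathcal T)/(9\ell^2)\ge\rho\ge\tau_0$, Lemma 3 reduces (3) to
$$\frac{\pi(\mathcal T)}{9\ell^2}\ge(s+1)\kappa.\tag{4}$$
We use the estimate $-\ln(1-p')\le p'/(1-p')$.

**Case $\ell\ge3$.** Here $k\ell\ge6$ and $p'\le1/36$, so $(s+1)\kappa\le\frac7{11}\cdot\frac{36}{35}p'<\frac23p'$. If $c\ge3$, then (2) gives $\rho\ge p'$. Otherwise $k=2$, so $\rho=1/(36\ell^2)$ and $p'\le(5/6)^{10}/(4\ell^2)<1/(24\ell^2)$. Either way $\rho\ge\frac23p'$, which proves (4).

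**Case $\ell=2$.** Here $p=1/k$ and $p'\le(3/4)^6/(4k^2)$, so $-36\ln(1-p')<5/(3k^2)$. It suffices to show
$$k^2\pi(\mathcal T)\ge\frac{5(s+1)}{3(4k-1)}.$$
Lemma 2 gives $k^2\pi(\mathcal T)\ge(1-1/k)^{k-2}$, which exceeds $1/e$ and equals $1$ for $k=2$. This settles $s=0$, and also $k=2$ with $s\le3$.

If $k=2$ and $s=4$, then $2f_{\mathcal T}(Q)$ is $\mathrm{Bin}(2,1/4)$ and is independent of $f_{\mathcal S}(Q)$. Hence $\pi(\mathcal T)\ge7/16$, which is enough.

If $k\ge3$ and $s\ge1$, take a new coordinate $j\in T\in\mathcal T$. With probability at least $1/e$, the set $Q$ misses $T\setminus\{j\}$. In that event, toggling $j$ changes $f_{\mathcal T}$ but not $f_{\mathcal S}$, so $\pi(\mathcal T)\ge p/e$. Thus $k^2\pi(\mathcal T)\ge3/e>\frac53\cdot\frac7{11}$, which is enough because $s\le2k$. $\square$

### A.3 Proof of Theorem 2 for $\ell=1$, $k\ge2$

Draw $m=\lceil M/2\rceil$ queries as in Algorithm 1 with $p=1/k$. Ask each together with its negative, as in [3]. Almost surely, both clean responses equal $1$ exactly when $f_{\mathcal S}(Q_i)=1$. We thus learn the $m$ bits $f_{\mathcal S}(Q_i)$ with at most $2\tau m$ errors, and we output the nearest candidate in Hamming distance.

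A wrong candidate wins only if it differs from the truth in at most $4\tau m$ bits. By Lemma 2, the bits differ independently, each with probability at least $\varphi(k)/k\ge2p'$. By the Chernoff bound [5], the candidate wins with probability at most $2^{-mD(4\tau\|2p')}$. Joint convexity of $D$, with $D(0\|0)=0$, gives
$$D(4\tau\|2p')\ge2D(2\tau\|p')\ge2D(32\tau\|p').$$
So the failure probability is at most $n^k\cdot n^{-(2k-1)}\le1/n$. $\square$

### A.4 Proof of Theorem 2 for $k=1$

Now every unknown vector is a signed basis vector $\pm\boldsymbol e_j$. As candidates we take multisets of $\ell$ signed basis vectors; the count $\mathcal O(n^s)$ of Sec. A.1 still holds. The queries are independent and uniform on $\{-1,0,1\}^n$. To keep likelihood ratios bounded, the decoder flips each response independently with probability $\epsilon=10^{-10}$. It then applies maximum likelihood as if there were no adversary.

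Fix a wrong candidate. For a random query, let $u$ and $v$ be the fractions of vectors answering $-1$ in the truth and in the candidate. Put $\tilde u=\epsilon+(1-2\epsilon)u$, define $\tilde v$ likewise, and set
$$h(u,v)=1-\sqrt{uv}-\sqrt{(1-u)(1-v)},\qquad H=\mathbf E\,h(\tilde u,\tilde v).$$
We use the standard Bhattacharyya argument. Without the adversary, the square root of the likelihood ratio has mean $(1-H)^q$. Each adversarial flip multiplies it by at most $1/\epsilon$. Markov's inequality gives
$$\Pr\{\text{the candidate wins}\}\le\epsilon^{-\tau q}(1-H)^q.\tag{5}$$

**A lower bound on $H$.** Let $a_j$ and $b_j$ be the multiplicities of $\boldsymbol e_j$ and $-\boldsymbol e_j$ in the truth minus those in the candidate. Then
$$\ell(u-v)=\sum_j\big(a_j\mathbb 1\{x_j=-1\}+b_j\mathbb 1\{x_j=1\}\big),\qquad\sum_j(a_j+b_j)=0.$$
Adding the variances of these independent terms, we get
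$$\mathbf E(u-v)^2=\frac{2N}{9\ell^2},\qquad N:=\sum_j(a_j^2-a_jb_j+b_j^2).$$

Each term of $N$ is an integer that is at least $(a_j+b_j)^2/4$, and hence at least $|a_j+b_j|/2$. So the new coordinates contribute at least $s$, and the others at least $s/2$. If only one term is non-zero, then $a_j=-b_j$ and that term is at least $3$. Therefore
$$N\ge\max(2,3s/2)\ge s+1.$$

Writing $u=\sin^2\alpha$ and $v=\sin^2\gamma$ with $\alpha,\gamma\in[0,\pi/2]$, we have
$$h(u,v)=1-\cos(\alpha-\gamma)\ge\tfrac12\sin^2(\alpha-\gamma)\ge\tfrac12(u-v)^2.$$
Consequently
$$H\ge(1-2\epsilon)^2\frac N{9\ell^2}\ge\frac{0.11N}{\ell^2}.\tag{6}$$

Since $\tau_0\le1/(128\ell^2)$ and $N\ge2$, this gives $\tau_0\ln(1/\epsilon)\le H$. The bound (5) is thus at most $(1-H)^{(1-t)q}$, and (3) reduces to
$$-\ln(1-H)\ge(s+1)\kappa.\tag{7}$$

**Checking (7).** All three factors of
$$\ell^2\kappa=\frac\ell{2\ell-1}\cdot\frac{\varphi(2\ell)}2\cdot\frac{-\ln(1-p')}{p'}$$
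decrease with $\ell$. At $\ell=2,3,5$, the product is below $0.15$, $0.125$ and $0.11$, respectively. So (6) settles $\ell\ge5$.

For $\ell\le4$, we have $\mathbf E\,h(u,v)\ge1/72$ and $h(\tilde u,\tilde v)\ge h(u,v)-4\sqrt\epsilon$. Hence $H\ge0.99\,\mathbf E\,h(u,v)$.

If $\ell\le2$, then $u,v\in\{0,\frac12,1\}$, so $h(u,v)\ge(u-v)^2$ and $H\ge0.22N/\ell^2$. This settles $\ell=2$. For $\ell=1$ we have $s\le1$ and $1-H\le0.56<9/16=e^{-2\kappa}$, as required.

If $\ell\in\{3,4\}$, it suffices to show $9\ell^2\,\mathbf E\,h(u,v)\ge\frac76(s+1)$, because $0.99\cdot\frac7{54}>0.125$. For $s=0$ this follows from $N\ge2$, so let $s\ge1$.

A true coordinate produces no negative answer with probability $2/3$ if it occurs with one sign, and $1/3$ if it occurs with both. Thus $\Pr\{u=0\}\ge3^{-\ell/2}$. A vector on a new coordinate answers $-1$ independently with probability $1/3$, so $\Pr\{u=0<v\}\ge3^{-\ell/2-1}$. On this event,
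$$h(u,v)-\frac{(u-v)^2}2=1-\sqrt{1-v}-\frac{v^2}2\ge\frac{\ell-1}{2\ell^2},$$
since the middle expression is at least $v(1-v)/2$ for $v<1$ and equals $1/2$ for $v=1$. Therefore
$$9\ell^2\,\mathbf E\,h(u,v)\ge N+\tfrac32(\ell-1)3^{-\ell/2}\ge\max(2,3s/2)+\tfrac12\ge\tfrac76(s+1).$$
This proves (7) and completes the proof of Theorem 2. $\square$
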